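\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\CC}{\mathbb C}
\newcommand{\ff}{\varphi}
\newcommand{\ee}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}

\begin{document}

\title[Free convolution without freeness]{The converse of the $S$-transform formula: free convolution without freeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether Voiculescu's formulas for sums and products characterize freeness. We show that the hyperfinite II$_1$ factor contains two II$_1$ subfactors such that $x+y$ and $xy$ have exactly the free moments for every $x$ in the first and every $y$ in the second. This can be arranged also for matrices of any one fixed size over the subfactors. Any two tracial von Neumann algebras of dimension at least two, not both two-dimensional, have non-free copies with the same property. On the other hand, two diffuse algebras are free as soon as each selfadjoint element of one is free from each selfadjoint element of the other.
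\end{abstract}
\maketitle

\section{Introduction}

Voiculescu's $R$- and $S$-transforms \cite{V86,V87} compute the moments of the sum and the product of two free random variables. Raj Rao and Speicher \cite{RS} extended the $S$-transform formula to the case where one mean vanishes, and the analytic theory for one real and one positive variable was developed in \cite{AHK}. When both means vanish no transform is left. As noted in \cite[Section 3]{RS}, one has instead
\begin{equation}\label{eq:zero}
\ff((xy)^n)=0\qquad(n\ge1).
\end{equation}
This degenerate case contains all the others. If \eqref{eq:zero} holds for all centered $x$ in one subalgebra of a tracial algebra and all centered $y$ in another, then all sums and products have the free moments (Proposition \ref{prop:equiv}). Condition \eqref{eq:zero} differs from the definition of freeness only in repeating the same two variables, so one may ask whether such algebras must be free. The classical analogue is true, since independence of two $\sigma$-algebras is tested on one pair of events at a time.

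Our main result is that the converse fails so badly that the two algebras can be II$_1$ subfactors of the hyperfinite factor $\cR$. Free subfactors never generate an amenable algebra. Nevertheless, the free convolution formulas hold exactly for all elements of our two subfactors at once, with no restriction to generators or to a bounded degree. In Section \ref{sec:arb} we determine for which pairs of algebras the converse fails and how much freeness survives. Section \ref{sec:pos} proves a converse which is true.

The closest published results are asymptotic. Freeness appears in limits of random matrices \cite{V91}, also for norms \cite{HT,CM}, and in ultrapowers of II$_1$ factors \cite{P95}. For recent work on independence up to a finite order see \cite{Da}. We use strong asymptotic freeness, but we have to satisfy infinitely many equations exactly and inside $\cR$ itself.

\section{Main result: two subfactors of the hyperfinite factor}

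Throughout, $(\cM,\ff)$ is a von Neumann algebra with a faithful normal tracial state. Subalgebras are unital von Neumann subalgebras, and embeddings preserve the trace. We write $\cA^\circ$ for the centered elements of $\cA$, and $\ff_k=\mathrm{tr}\otimes\ff$ for the trace on $M_k(\cM)$.

\begin{definition}
Subalgebras $\cA,\cB\subset\cM$ are \emph{$k$-spectrally free} if $\ff_k((ab)^n)=0$ for all $n\ge1$, $a\in M_k(\cA^\circ)$ and $b\in M_k(\cB^\circ)$.
\end{definition}

The name is explained by the next proposition. Its proof uses the resolvent factorization familiar from \cite{H97,Le}.

\begin{proposition}\label{prop:equiv}
The following are equivalent.

{\rm(1)} $\cA$ and $\cB$ are $k$-spectrally free.

{\rm(2)} For all $a\in M_k(\cA)$ and $b\in M_k(\cB)$, the moments of $a+b$ are the same as in the free product $\cA*\cB$.

{\rm(3)} For all such $a,b$, the moments of $ab$ are the same as in $\cA*\cB$.
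\end{proposition}

\begin{proof}
Each condition consists of polynomial identities, so it persists when $a,b$ are formal power series in $z$. For a series $G$ with constant term $1$ put $\ell(G)=\ff_k(\log G)$. Since $\ell(G)'=\ff_k(G^{-1}G')$, we have $\ell(G_1G_2)=\ell(G_1)+\ell(G_2)$.

Assume (1). Let $E=\mathrm{id}\otimes\ff$, and put $h_a(\Omega)=[E(\Omega-za)^{-1}]^{-1}-\Omega$ for $\Omega\in1+zM_k[[z]]$. The $n$-th coefficient of $h_a(\Omega)$ involves only earlier coefficients of $\Omega$. So we can solve $\Omega_1=1+h_b(\Omega_2)$, $\Omega_2=1+h_a(\Omega_1)$. With $g=(\Omega_1+\Omega_2-1)^{-1}$ we have $(\Omega_1-za)^{-1}=g+\alpha$ and $(\Omega_2-zb)^{-1}=g+\beta$, where $E\alpha=E\beta=0$. Moreover
$$(g+\alpha)(1-za-zb)(g+\beta)=g(1-g^{-1}\alpha g^{-1}\beta).$$
Hence $\ell(1-za-zb)=\ell(g)-\ell(g+\alpha)-\ell(g+\beta)$. The right side does not depend on the relative position of $\cA$ and $\cB$, which gives (2). The identity
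$$1-z^2ab=(1+za)\bigl[(1+za)^{-1}+(1+zb)^{-1}-1\bigr](1+zb)$$
shows that (2) implies (3). Clearly (3) implies (1).
\end{proof}

\begin{theorem}\label{thm:main}
For every $k\ge1$, the hyperfinite {\rm II}$_1$ factor $\cR$ contains two $k$-spectrally free subfactors $\cA,\cB$, both isomorphic to $\cR$.
\end{theorem}

In particular, for all selfadjoint $x\in\cA$ and $y\in\cB$, the law of $x+y$ is $\mu_x\boxplus\mu_y$. If $y\ge0$, the law of $\sqrt y\,x\sqrt y$ is $\mu_x\boxtimes\mu_y$. Also, every projection $p\in\cA$ is free from every projection $q\in\cB$, since their mixed moments reduce to $\ff((pq)^n)$.

We deduce the theorem from a statement about the free group $F$ on $g_1,g_2$. Give $(\CC^4)^{\otimes n}$ the orthonormal basis of words of length $n$ in the letters $g_j^{\pm1}$, and denote the norm by $|\cdot|$. We identify $\CC[F]$ with the span of the reduced words. Thus $p\otimes q$ is concatenation, while $pq$ is the product in $\CC[F]$.

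\begin{definition}
A subspace $V=\bigoplus_{n\ge0}V_n\subset\CC[F]$, graded by word length, is \emph{hereditary} if $V_0=\CC$ and $V_{m+n}\subset V_m\otimes V_n$ for all $m,n$.
\end{definition}

These are subproduct systems in the sense of \cite{SS}. The inclusions say that $V$ is stable under contracting the first or the last letter with a linear functional.

\begin{theorem}\label{thm:thin}
Let $V$ be hereditary, with $\dim V_n\le\exp(Cn^\theta)$ for some $C$ and some $0<\theta<1$. Then there is a unitary representation $\pi$ of $F$ in $\cR$ such that $\ff(\pi(p))=0$ for all $p\in V_n$ and all $n\ge1$.
\end{theorem}

It is essential here that superpolynomial growth is allowed. We will encode two entire factors in a space of growth $\exp(C\sqrt n)$.

\begin{proof}[Proof of Theorem \ref{thm:main} from Theorem \ref{thm:thin}]
Choose a unital copy of $M_2$ in $M_4$ whose centered elements have zero diagonal. For example, take $M_2\otimes1$ in a basis of maximally entangled vectors. Let $\cC\subset\mathcal U$ be the algebraic infinite tensor powers of $M_2\subset M_4$, with positions $j=0,1,\dots$. Index the rows of $M_4^{\otimes J}$ by the integers $x=\sum_{j<J}x_j8^j$ with $x_j\in\{0,1,2,3\}$. The formulas
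$$\iota_i(e_{xy})=e_{xy}\otimes g_i^{\,x-y}\qquad(i=1,2)$$
are compatible as $J$ grows. They define unital $*$-homomorphisms $\mathcal U\to\mathcal U\otimes\CC[F]$.

The nontrivial tensor products of Pauli matrices form a basis $P_1,P_2,\dots$ of $\cC^\circ$. We order them by their last nontrivial position. If this position is $j$ for $P_\nu$, then $\nu<4^{j+1}$. If also $(P_\nu)_{xy}\ne0$, then $j$ is the highest digit in which $x$ and $y$ differ, so
\begin{equation}\label{eq:cost}
|x-y|\ge8^j-\tfrac37(8^j-1)\ge4^j>\nu/4.
\end{equation}

Let $a=\sum\alpha_\nu\otimes P_\nu$ and $b=\sum\beta_\nu\otimes P_\nu$ range over $M_k(\cC^\circ)$. Consider the alternating products of $\iota_1(a)$ and $\iota_2(b)$, including the empty one, as matrices over $\CC[F]$. Let $Y_n$ be the span of the length $n$ components of all their entries.

By \eqref{eq:cost}, every factor contributes a nonzero power of its generator, so no cancellation occurs. A component of length $n\ge1$ therefore involves at most $n$ factors and only positions with $4^j\le n$. It is an entry of a matrix of size at most $4kn$. It is also a polynomial in the commuting entries of the $\alpha_\nu,\beta_\nu$. If these $2k^2$ variables have weight $\nu$, then every monomial has weight at most $4n$. By the usual bound for partitions with $2k^2$ colors, there are at most $\exp(C\sqrt n)$ such monomials. So $\dim Y_n\le\exp(C'\sqrt n)$.

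Let $V$ be spanned by the elements $g_i^e\otimes q\otimes g_{i'}^{e'}$, where $e,e'\in\mathbb Z$ and $q$ is one of the components above. We require $g_i$ and $g_{i'}$ to differ from the generators of the first and the last factor, respectively, and $i\ne i'$ for the empty product. Contracting the first letter preserves $V$. This is clear if $e\ne0$ or the product is empty, and otherwise we first expand the first factor. The same holds for the last letter. So $V$ is hereditary and $\dim V_n\le\exp(C''\sqrt n)$.

Take $\pi$ from Theorem \ref{thm:thin}. The maps $(\mathrm{id}\otimes\pi)\circ\iota_i$ preserve the trace. They extend to embeddings of $\cC''\cong\cR$ into $\mathcal U''\bar\otimes\cR\cong\cR$, whose ranges we call $\cA$ and $\cB$. For $n\ge1$ the entries of $(\iota_1(a)\iota_2(b))^n$ lie in $\bigoplus_{l\ge1}V_l$, so their images have trace zero. Kaplansky's density theorem extends this to all of $M_k(\cA^\circ)$ and $M_k(\cB^\circ)$.
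\end{proof}

We turn to Theorem \ref{thm:thin}. We start from a finite-dimensional representation which is exact up to some length. A small free perturbation makes its errors at twice that length extremely small, and a small direct summand then cancels them.

We use three known results. The first is Haagerup's inequality \cite{H79} for the regular representation: $\|\lambda(p)\|\le(n+1)|p|$ if $p\in\CC[F]$ is homogeneous of length $n$. The second is \cite[Lemma 3.5]{DHR}. In each factor of a reduced free product of $C^*$-algebras with faithful traces, fix a finite orthonormal family of centered elements $e$ with $\sum\|e\|^2\le K^2$, where $K\ge1$. If $x$ is a linear combination of alternating products of at most $l$ of these elements, then
\begin{equation}\label{eq:DHR}
\|x\|\le(2l+1)^{3/2}K\|x\|_2 .
\end{equation}
The third is \cite[Theorem 1.4]{CM}. Suppose that a tuple of deterministic matrices converges strongly, that is, in trace and in norm on all $*$-polynomials. Then, together with independent Haar unitary matrices, it almost surely converges strongly to its limit together with Haar unitaries, all free. We need the following form.

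\begin{proposition}\label{prop:CM}
Let $N$ be a finite-dimensional $C^*$-algebra with a faithful tracial state, and let $w_1,w_2$ be Haar unitaries with $N,w_1,w_2$ free. Fix finitely many $*$-polynomials in $w_1,w_2$ with coefficients in $N$. Their traces and norms can be approximated arbitrarily well by replacing $w_1,w_2$ with unitaries in a finite-dimensional tracial extension of $N$.
\end{proposition}

\begin{proof}
Let $n$ be the product of the sizes of the simple summands of $N$. The vector of their weights is a convex combination of probability vectors with denominator $d$, at distance $O(1/d)$ from it. Each of these is realized by a representation of $N$ in $M_{nd}$, faithful for large $d$. Every sequence of such representations with $d\to\infty$ converges strongly. So for large $d$ each of them admits suitable unitaries. Take the direct sum, weighted by the convex combination.
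\end{proof}

We enlarge $V$ by adding adjoints, and then the projections onto the words with prescribed first and last letters. It remains hereditary, and its dimensions grow by a factor of at most $32$. For $j=1,2,3$ let $V^j_n$ be the span of the reduced concatenations of $j$ homogeneous elements of $V$ with total length $n$. Equivalently, it is the reduced part of $\sum V_{n_1}\otimes\dots\otimes V_{n_j}$. The spaces $V=V^1\subset V^2\subset V^3$ are hereditary, and stable under adjoints and the above projections. Cutting a concatenation gives
\begin{equation}\label{eq:split}
V^j_{m+n}\subset V^{j-1}_m\otimes V^j_n+V^j_m\otimes V^{j-1}_n\qquad(j=2,3).
\end{equation}
Cancelling one pair of letters at a time gives
\begin{equation}\label{eq:prod}
V_mV_n\subset V^2_{\le m+n}.
\end{equation}

Fix $\theta<\theta_1<\theta_2<1$. From now on $M$ is a sufficiently large power of $2$. The threshold for $M$ and all constants $C$ depend only on $V$ and these exponents. The letter $Q$ denotes a number $\exp(CM^\theta)$, where $C$ may change between occurrences. Thus $D:=\dim V^3_{\le4M}\le Q$.

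Let $L_1,\dots,L_r$ be linear maps from Hilbert spaces of dimension at most $D$ into a $C^*$-algebra. By Cauchy--Schwarz in orthonormal bases,
\begin{equation}\label{eq:tensor}
\bigl\|p_1\otimes\dots\otimes p_r\mapsto L_1(p_1)\cdots L_r(p_r)\bigr\|\le\prod_i\bigl(\sqrt D\,\|L_i\|\bigr)
\end{equation}
on the Hilbert tensor product.

For a representation $\pi$ put $h_j(\pi,m)=\max_{n\le m}\|\pi|_{V^j_n}\|$. Projecting the first tensor factor onto $V^{j-1}_m$ splits an element as in \eqref{eq:split}, without increasing norms. Hence
$$h_j(\pi,2m)\le2D\,h_{j-1}(\pi,m)\,h_j(\pi,m)\qquad(m\le M).$$
For unitary $\pi$ we have $h_j(\pi,1)\le2$. Iterating for $j=2$ and then for $j=3$ gives
\begin{equation}\label{eq:h3}
h_1(\pi,M)\le\exp(2M^{\theta_1})\ \Longrightarrow\ h_3(\pi,M)\le\exp(CM^{\theta_1}\log^2M).
\end{equation}

\begin{definition}
A \emph{model} is a unitary representation $\pi$ of $F$ in a finite-dimensional $C^*$-algebra with a faithful tracial state. It is \emph{$M$-good} if $\ff\circ\pi$ vanishes on $V^2_n$ for $1\le n\le2M$, and $h_1(\pi,M)\le\exp(M^{\theta_1})$.
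\end{definition}

Consider the $q\in V^2_n$, $1\le n\le4M$, which are supported on cyclically reduced words. Let $Z$ be the span of their averages over cyclic rotations. A rotation introduces one more cut, so $Z$ is a graded selfadjoint subspace of $V^3$. A trace which vanishes on $Z$ vanishes on all $V^2_n$ with $1\le n\le4M$. Indeed, the part of an element of $V^2_n$ which starts with a letter $s$ and ends with $s^{-1}$ is conjugate to an element of $V^2_{n-2}$, and it is zero if $n\le2$.

\begin{proposition}\label{prop:ball}
There is $Q$ such that every hermitian functional on $Z$ of norm at most $1/Q$ equals $\ff\circ\rho|_Z$ for a model $\rho$ with $h_1(\rho,4M)\le Q$.
\end{proposition}

\begin{proof}
Put $L=4M$, and let $f=\sum f_n\in Z$ be selfadjoint with $|f|=1$. Let $f^j$ be the part of $f$ which starts with $g_j$, and put $k_j=i(f^j-f^{j*})$. Then $k_j$ is selfadjoint and $\|k_j\|\le2(L+1)^{3/2}$ in $C^*_r(F)$. For $z\in\CC$ define a representation in $C_r^*(F)$ by $\rho_z(g_j)=e^{izk_j}g_j$.

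Suppose that $\|\rho_z(s)-\lambda(s)\|\le\kappa$ for all four letters. Expand $\rho_z=\lambda+(\rho_z-\lambda)$ at each position of a word. Heredity, Haagerup's inequality and \eqref{eq:tensor} give
$$h_3(\rho_z,L)\le\sqrt D\,(L+1)\bigl(1+2D(L+1)\kappa\bigr)^L.$$
So $h_3(\rho_z,L)\le Q$ on a disc $|z|\le1/Q$. On this disc $G(z)=\ff(\rho_z(f))$ is holomorphic and bounded by $Q$, and $G(0)=0$.

Let $k_{j,n}$ be the length $n$ part of $k_j$. Traciality and the rotation invariance of $f_n$ give
$$G'(0)=\sum_{j,n}n\,\ff(k_jk_{j,n})=\sum_{j,n}n|k_{j,n}|^2=\sum_nn|f_n|^2\ge1.$$
Here $f^j$ and $f^{j*}$ have disjoint supports, because no cyclically reduced word starts with $g_j$ and ends with $g_j^{-1}$. By Cauchy's estimates there is a real $t=1/Q$, independent of $f$, with $G(t)\ge t/2$. The representation $\rho_t$ is unitary. Approximate the exponentials by Taylor polynomials and apply Proposition \ref{prop:CM} with $N=\CC$. This gives a model $\rho$ with $\ff(\rho(f))>t/4$ and $h_1(\rho,L)\le Q$.

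The functionals on $Z$ which come from models with this norm bound form a convex set, by direct sums. We have shown that its support function exceeds $t/4$ at every selfadjoint unit vector. By separation in finite dimension, it contains the ball of radius $t/4$.
\end{proof}

\begin{proposition}\label{prop:step}
Let $\pi$ be an $M$-good model in $N$. There is a $2M$-good model $\pi''$ in a tracial extension of $N$ with
$$\|\pi''(g_j)-\pi(g_j)\|_2\le2M^{(\theta_2-1)/2}+2/M\qquad(j=1,2).$$
\end{proposition}

\begin{proof}
Let $\sigma_1,\sigma_2$ be centered selfadjoint unitaries with $N,\sigma_1,\sigma_2$ free. Put $m=M/2$, $c=\exp(-2M^{\theta_2-1})$, $\ee=\sqrt{1-c^2}$, and
$$\pi'(g_j)=\pi(g_j)(c+i\ee\sigma_j).$$
Then $c^m=\exp(-M^{\theta_2})$ and $\|\pi'(g_j)-\pi(g_j)\|\le2M^{(\theta_2-1)/2}$.

On words of length $n$ expand $\pi'=\sum_S\pi_S$, where $S\subset\{1,\dots,n\}$ is the set of positions at which the term with $\sigma$ is chosen. The inserted $\sigma$'s cut a word into \emph{runs}. Each letter at a position in $S$ is first or last in its run. So for $p\in V^j_n$, after fixing these letters, we see that $\pi_S(p)$ is a linear combination of products
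\begin{equation}\label{eq:runs}
\pi(q_0)\sigma_{i_1}\pi(q_1)\cdots\sigma_{i_l}\pi(q_l)
\end{equation}
with homogeneous $q_0,\dots,q_l\in V^j$. Since $p$ is reduced, an empty run never lies between two equal $\sigma$'s.

\emph{A norm estimate.} Let $p\in V_n$ with $n\le2M$, and let $\mathcal S$ be a family of sets which produce only runs of length at most $M$. We claim that
\begin{equation}\label{eq:short}
\Bigl\|\sum_{S\in\mathcal S}\pi_S(p)\Bigr\|\le Q\exp(M^{\theta_1})\,|p|.
\end{equation}
By \eqref{eq:prod} and goodness, $\pi$ is an isometry from $V_{\le M}$ into $L^2(N)$. Expand the runs in a homogeneous orthonormal basis of $V_{\le M}$. This shows that the $2$-norm of the sum is unchanged if $\pi$ is replaced by $\lambda$. In that case, different pairs of a reduced word and a set $S$ give different elements of $F*\mathbb Z_2*\mathbb Z_2$. The squared $2$-norm is therefore
$$\sum_{S\in\mathcal S}c^{2(n-|S|)}\ee^{2|S|}|p|^2\le|p|^2.$$
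Now \eqref{eq:DHR}, with $l=2n+1$ and $K=\sqrt D\exp(M^{\theta_1})$, proves \eqref{eq:short}. In particular $h_1(\pi',M)\le\exp(2M^{\theta_1})$, so \eqref{eq:h3} applies to both $\pi$ and $\pi'$.

\emph{Removing long runs.} For $n\le4M$, cut $\{1,\dots,n\}$ into $b\le8$ consecutive blocks of length $m$ and a shorter remainder. Call $S$ \emph{dense} if it meets all $b$ blocks. A dense set produces runs of length at most $2m=M$. Its cyclic rotations produce runs of length at most $3m\le2M$.

The sum of $\pi_S$ over the dense sets is the product of $b$ copies of $\pi'-c^m\pi$, one for each block, and one copy of $\pi'$. Expand this product and use \eqref{eq:tensor} and \eqref{eq:h3}. For $p\in V^3_n$ we get
\begin{equation}\label{eq:long}
\begin{split}
\Bigl\|\pi'(p)-\sum_{S\text{ dense}}\pi_S(p)\Bigr\|
&\le2^8c^m\exp(CM^{\theta_1}\log^2M)\,|p|\\
&\le\exp(-\tfrac12M^{\theta_2})\,|p|.
\end{split}
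\end{equation}
Together with \eqref{eq:short}, this gives $h_1(\pi',2M)\le Q\exp(M^{\theta_1})$.

Let $f\in Z$ be homogeneous and let $S$ be dense. By traciality, $\ff(\pi_S(f))$ is a linear combination of numbers $\ff(\pi_{S'}(q))$, with $q\in V^2$ and $S'$ a rotation of $S$. By goodness, all nonempty runs in \eqref{eq:runs} are then centered. So these numbers vanish by freeness, and \eqref{eq:long} gives
$$\|\ff\circ\pi'|_Z\|\le2\sqrt M\exp(-\tfrac12M^{\theta_2}).$$

\emph{Cancelling the error.} Realize $\sigma_j$ as $w_j(1\otimes(1,-1))w_j^*$ and apply Proposition \ref{prop:CM} to $N\otimes\CC^2$. After doubling the last two bounds, we may thus assume that $\pi'$ is a model in an extension $N'$ of $N$. Put $\eta=M^{-2}$. Since $\theta_2>\theta$, Proposition \ref{prop:ball} gives a model $\rho$, in an algebra $N_\rho$, with $h_1(\rho,4M)\le Q$ and
$$(1-\eta)\,\ff\circ\pi'+\eta\,\ff\circ\rho=0\quad\text{on }Z.$$
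Let $\pi''=\pi'\oplus(1\otimes\rho)$ in $N'\oplus(N\otimes N_\rho)$, with weights $1-\eta$ and $\eta$, and embed $N$ diagonally. The trace of $\pi''$ vanishes on $Z$, and
$$h_1(\pi'',2M)\le Q\exp(M^{\theta_1})\le\exp((2M)^{\theta_1}).$$
So $\pi''$ is $2M$-good. The second summand adds at most $2\sqrt\eta$ to the distance.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:thin}]
Proposition \ref{prop:ball}, applied to the zero functional, gives a first good model. Apply Proposition \ref{prop:step} repeatedly. The resulting increasing sequence of finite-dimensional algebras generates a hyperfinite tracial algebra, which embeds in $\cR$. The distances are summable over the powers of $2$, so the images of $g_1,g_2$ converge in $2$-norm to unitaries. Each $p\in V_n$ with $n\ge1$ has trace zero from some stage on, and hence in the limit.
\end{proof}

\section{Case where the algebras are arbitrary}\label{sec:arb}

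If one algebra is $\CC$, or both are two-dimensional, then spectral freeness is the same as freeness. These turn out to be the only cases.

\begin{theorem}\label{thm:arb}
Let $\cA,\cB$ be tracial von Neumann algebras and let $k\ge1$.

{\rm(1)} For any $k$-spectrally free copies of $\cA$ and $\cB$ we have $\ff(a_1b_1\cdots a_nb_n)=0$ whenever $1\le n<2k$, $a_j\in\cA^\circ$ and $b_j\in\cB^\circ$.

{\rm(2)} If both dimensions are at least $2$ and one is at least $3$, then $\cA$ and $\cB$ have $k$-spectrally free copies which are not free.

{\rm(3)} Let $n\ge2k$ and let both dimensions exceed $n$. Then the copies in {\rm(2)} can be chosen so that some centered alternating moment of length $2n$ is nonzero, while every subalgebra of dimension less than $n$ in either algebra is free from the whole other algebra.
\end{theorem}

By (3), the bound in (1) is sharp. The copies will be $\cA$ and $e^{iy}\cB e^{-iy}$, where $y$ is a semicircular variable with one extra operator-valued free cumulant. For a scalar variable, such perturbations go back to Bercovici and Voiculescu \cite{BV}. We construct $y$ with conjugate variables \cite{V98} and with norms on power series as in free transport \cite{GS}.

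Let $\cD$ be a tracial von Neumann algebra and let $s$ be a standard semicircular variable free from it. Let $r\ge3$, and let $\omega=\sum e_1\otimes\dots\otimes e_r\in\cD^{\otimes r}$ be a finite sum, with the index suppressed. Assume that $\omega$ is invariant under rotation and equal to $\omega^*:=\sum e_r^*\otimes\dots\otimes e_1^*$.

For real $t$ we define a functional $\tau_t$ on $\cP=\cD\langle X\rangle$. Write the monomial $d_0Xd_1\cdots Xd_m$ around a circle, and sum over the non-crossing partitions of the $X$'s into chords and $r$-gons. Each $r$-gon carries a copy of $t\omega$, with $e_1,\dots,e_r$ on its consecutive sides. Each remaining region of the disc contributes the trace of the product of the elements of $\cD$ along its boundary.

The functional $\tau_t$ is tracial and hermitian, and $\tau_0(p)=\ff(p(s))$. For a monomial $p$ put $\partial p=\sum p'\otimes p''$ and $\nabla p=\sum p''p'$, summing over $p=p'Xp''$. Put $\mu\star\mu'=(\mu\otimes\mu')\circ\partial$ and $\tau^q=\tau(q\,\cdot)$. Let $\Theta_t=\sum\tau_t^{e_1}\star\dots\star\tau_t^{e_r}$. Looking at the block of the first $X$, or at a marked $r$-gon, gives
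\begin{equation}\label{eq:SD}
\tau_t^X=\tau_t\star\tau_t+t\Theta_t,\qquad\frac d{dt}\tau_t(p)=\frac1r\Theta_t(\nabla p).
\end{equation}

\begin{proposition}\label{prop:y}
For small real $t$ there is a selfadjoint $y_t\in C^*(\cD,s)$ with $\ff(p(y_t))=\tau_t(p)$ for all $p\in\cP$.
\end{proposition}

\begin{proof}
Put $\|p\|_{(\rho)}=\sum_m\rho^m\|p_m\|$, using the projective norm for the degree $m$ part $p_m\in\cD^{\otimes(m+1)}$. There are at most $4^m$ non-crossing partitions, so $|\tau_t(p)|\le\|p\|_{(4)}$ for small $t$. We work in the completion for $\|\cdot\|_{(5)}$ and write $\tau=\tau_t$. Since $\sum_{j<m}4^j5^{m-1-j}\le5^m$, the operators $L=(\mathrm{id}\otimes\tau)\partial$ and $(\tau^e\otimes\mathrm{id})\partial$, $e\in\cD$, have norms at most $1$ and $\|e\|$.

For $\|\xi\|_{(5)}\le6$ consider the bounded functional $\mathcal E=\tau\star\tau-\tau^\xi$. Evaluating it at $epq$ gives
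$$(\tau^e\star\tau^q)(p)=\tau\bigl((q\xi-Lq)e\,p\bigr)+\mathcal E(epq).$$
Put $q_r=e_r$, $q_j=(q_{j+1}\xi-Lq_{j+1})e_j$ and $K(\xi)=\sum q_1$. Iterating the last formula gives $\|\Theta_t-\tau^{K(\xi)}\|\le C\|\mathcal E\|$. The map $K$ is bounded and Lipschitz on our ball, uniformly in $t$, and continuous in $t$. So for small $t$ the equation $\xi=X-tK(\xi)$ has a solution depending continuously on $t$. For this solution, \eqref{eq:SD} gives $\mathcal E=-t(\Theta_t-\tau^{K(\xi)})$. If $C|t|<1$, it follows that $\mathcal E=0$ and $\Theta_t=\tau^{K(\xi)}$.

Let $v_t$ be the selfadjoint part of $K(\xi)/r$. Let $\delta_t$ be the derivation which vanishes on $\cD$ and maps $X$ to $v_t$. Since $\tau_t$ is tracial and hermitian, \eqref{eq:SD} becomes $\frac d{dt}\tau_t=\tau_t\circ\delta_t$. Solve $\frac d{dt}y_t=v_t(y_t)$ with $y_0=s$, for small $t$, among the selfadjoint elements of norm at most $4$. The functional $p\mapsto\ff(p(y_t))$ satisfies the same linear equation, initial condition and bound as $\tau_t$.

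For $4\le\rho<\rho'\le5$ we have $\|\delta_tp\|_{(\rho)}\le C\|p\|_{(\rho')}/(\rho'-\rho)$. Integrate the equation $l$ times, with steps $1/l$ in $\rho$. The difference of the two functionals at $p$ is then at most $2\|p\|_{(5)}(Cl|t|)^l/l!$. For small $t$ this tends to zero as $l\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:arb}]
(1) Consider the closed walk $1\to2\to\dots\to n+1\to\dots\to2\to1$. Label its $2n$ directed edges by $a_1,b_1,\dots,a_n,b_n$, each multiplied by its own scalar variable. There are at most $k$ odd and at most $k$ even vertices. The edges from odd to even vertices define $a\in M_k(\cA^\circ)$, and the others define $b\in M_k(\cB^\circ)$. Up to rotation, only one closed walk uses every edge once. So the coefficient of the product of all variables in $\ff_k((ab)^n)$ is $\frac nk\ff(a_1b_1\cdots a_nb_n)$, and it must vanish.

For (2) and (3) we first find $n\ge2$ and a nonzero tensor $\omega_0=\sum e_1\otimes\dots\otimes e_{2n}$ in $(\cA^\circ\otimes\cB^\circ)^{\otimes n}$, invariant under rotation by two places, such that
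\begin{equation}\label{eq:PI}
\sum\mathrm{tr}\bigl[\alpha(e_1)\beta(e_2)\cdots\alpha(e_{2n-1})\beta(e_{2n})\bigr]=0
\end{equation}
for all linear $\alpha:\cA^\circ\to M_k$ and $\beta:\cB^\circ\to M_k$.

In case (2), use centered subspaces of dimensions one and two. The invariant tensors form a space of dimension at least $2^n/n$. The left side of \eqref{eq:PI} is a polynomial of degree $2n$ in $3k^2$ variables. So $\omega_0$ exists for large $n$.

In case (3), interlace $n$ linearly independent elements of $\cA^\circ$ with $n$ linearly independent elements of $\cB^\circ$, and antisymmetrize each group. By the Amitsur--Levitzki theorem \cite{AL}, the standard polynomial of degree $2n\ge4k$ vanishes on $M_{2k}$. Placing the values of $\alpha$ and $\beta$ in the two off-diagonal blocks gives \eqref{eq:PI}. This is the double Capelli identity of \cite{Ch}.

Put $\cD=\cA*\cB$ and $r=2n$. Let $\omega$ be the sum of $\omega_0$ and its rotation by one place. The involution preserves all the stated properties. After passing to $\omega+\omega^*$ or $i(\omega-\omega^*)$, we may therefore assume $\omega=\omega^*\ne0$. Fix a small $t\ne0$ and put $u=\exp(iy_t)$. Our copies are $\cA$ and $u\cB u^*$. At $t=0$ they would be free.

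We use the following criterion. Let $W\subset\cP$ be a subspace with $\partial W\subset W\otimes W$ and $\Theta_0(pd)=0$ for all $p\in W$, $d\in\cD$. Then
\begin{equation}\label{eq:crit}
\tau_t(dp)=\tau_0(dp)\qquad(p\in W,\ d\in\cD).
\end{equation}
To see this, write $p=p(0)+\sum p'(0)Xp''$, with $p''\in W$ of smaller degree. By traciality, it suffices to consider $\tau_t(Xp''d')$ with $d'\in\cD$. By \eqref{eq:SD} and induction on the degree, this equals $(\tau_0\star\tau_0+t\Theta_0)(p''d')$, which does not depend on $t$. The criterion applies to $W=\CC[X]$, since the $e_j$ are centered.

\emph{Spectral freeness.} Let $a\in M_k(\cA)$ and $b\in M_k(\cB)$, and let $f,g$ be polynomials. Split $f$ and $g$ into linear factors. Put the factors of $af(X)bg(X)$ on the cyclic superdiagonal of a block matrix $\Lambda$. The powers of $af(X)bg(X)$ are blocks of powers of $\Lambda$, and
$$\Lambda=\gamma_0+\gamma X+P_1aP_2+P_3bP_4$$
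with scalar matrices $\gamma_0,\gamma,P_i$. Let $W$ be spanned by the entries of the coefficients of $G=(1-z\Lambda)^{-1}$. The resolvent identity gives $\partial W\subset W\otimes W$ and, entrywise,
\begin{equation}\label{eq:theta}
\Theta_0(Gd)=z^{r-1}\sum\tau_0(e_1G)\gamma\cdots\tau_0(e_{r-1}G)\gamma\,\tau_0(e_rGd).
\end{equation}

For $e\in\cA^\circ$, expand $\tau_0(eG)$ in free cumulants according to the block of $e$; see \cite{NS}. That block must contain entries of $a$ and no other variables besides $e$. With $\Gamma=\tau_0(G)$ we get
$$\tau_0(eG)=\Gamma P_1\,\alpha(e)\,P_2\Gamma$$
for a linear map $\alpha$ into $M_k[[z]]$. Likewise $\tau_0(eG)=\Gamma P_3\beta(e)P_4\Gamma$ for $e\in\cB^\circ$. Differentiating \eqref{eq:PI} in $\beta$ and using rotation invariance gives
$$\sum\alpha(e_1)\beta(e_2)\cdots\alpha(e_{2n-1})\otimes e_{2n}=0.$$
This holds also over $\CC[[z]]$, and also with the two algebras exchanged. In \eqref{eq:theta}, absorb the $k\times k$ matrices between consecutive factors into $\beta$, or into $\alpha$ for the rotated part of $\omega$. Then the sum vanishes. So \eqref{eq:crit} shows that the moments of $af(y_t)bg(y_t)$ do not depend on $t$. Letting $f,g$ tend to $e^{\pm ix}$ uniformly on $[-4,4]$ proves $k$-spectral freeness.

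\emph{Failure of freeness.} By \eqref{eq:SD}, the $t$-derivative at a monomial is a sum over the choices of $r$ of its $X$'s. Each choice contributes $\sum\prod_j\tau_t(e_jp_j)$, where the $p_j$ are the arcs between the chosen $X$'s. An arc which is a power of $X$ contributes zero, by \eqref{eq:crit}. Hence $\tau_t=\tau_0$ on monomials with fewer than $r$ coefficients from $\cD$. In particular,
$$\tau_t(eX^idX^j)=\ff(ed)\ff(s^i)\ff(s^j)\qquad(e,d\in\cD^\circ).$$
Now consider $\prod_{j=1}^na_jf(X)b_jg(X)$ with $a_j\in\cA^\circ$, $b_j\in\cB^\circ$. Exactly one $X$ must be chosen in each copy of $f$ and of $g$. We have $(\tau_0\star\tau_0)(f)=\ff(sf(s))$. Integrating in $t$ and passing to $e^{\pm ix}$ gives
$$\ff\Bigl(\prod_{j=1}^na_j\,ub_ju^*\Bigr)=t\,\ff(s\sin s)^{2n}\sum\prod_{j=1}^n\ff(e_{2j-1}a_j)\ff(e_{2j}b_j),$$
where the sum is that of $\omega_0$. Since $\ff(s\sin s)>0$ and $\omega_0\ne0$, this is nonzero for suitable $a_j,b_j$.

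\emph{Small subalgebras.} In case (3), let $\cA_0\subset\cA$ have dimension less than $n$. Let $W$ be the algebra generated by $\cA_0$, $\cB$ and $X$. For $e\in\cA^\circ$, the restriction $\tau_0^e|_W$ depends linearly on $\ff(e\,\cdot)|_{\cA_0^\circ}$, which lies in a space of dimension at most $n-2$. At least $n-1$ of $e_1,\dots,e_{r-1}$ belong to $\cA^\circ$. So $\Theta_0(pd)=0$ by antisymmetry. By \eqref{eq:crit}, $\cA_0$, $\cB$ and $y_t$ are free, so $\cA_0$ is free from $u\cB u^*$. The same argument applies to subalgebras of $\cB$.
\end{proof}

\section{Case where the single variables are free}\label{sec:pos}

By Theorem \ref{thm:arb}(3), freeness of infinite-dimensional algebras cannot be tested on selfadjoint variables with a bounded number of spectral values. For diffuse algebras it can be tested on those with finite spectrum, even though each such variable sees only a commutative subalgebra.

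\begin{theorem}\label{thm:pos}
Let $\cA,\cB\subset\cM$, with $\cA$ diffuse. If every selfadjoint element of $\cA$ with finite spectrum is free from $\cB$, then $\cA$ and $\cB$ are free. Consequently, two diffuse subalgebras are free if and only if each selfadjoint element with finite spectrum in one is free from each such element in the other.
\end{theorem}

\begin{proof}
The second statement follows by applying the first twice. For the first, note that every abelian subalgebra of $\cA$ is free from $\cB$, by approximation. This remains true if we replace $\cM$ by $\cM\oplus(\cA*\cB)$, with equal weights and diagonal embeddings, and we do so.

Let $\cA'$ be the relative commutant and $\mathcal Z$ the center of $\cA$. Let $\Phi=E_{\cA'}-E_{\mathcal Z}$ be the difference of the conditional expectations. Then $\Phi$ vanishes on $\cA$, and $\Phi(ax)=\Phi(xa)$ for $a\in\cA$. We claim that
$$\Phi(w)=0\quad\text{for all }w=b_0a_1b_1\cdots a_rb_r\qquad(a_j\in\cA,\ b_j\in\cB).$$
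Pairing with $1\oplus0$ then shows that $w$ has the same trace in both summands, which proves the theorem.

Suppose first that the $a_j$ lie in a maximal abelian subalgebra $\cC$ of $\cA$. It is diffuse, so it contains a Haar unitary $v$. Since $\cC$ is free from $\cB$, we have $v^n(w-E_\cC w)v^{-n}\to0$ weakly. Thus $\Phi(w)=\Phi(E_\cC w)=0$. This settles $r\le1$, and we continue by induction on $r$.

We need an argument of Popa \cite{P81}. Let $x$ be orthogonal to all products $za$ with $z\in\cA'$, $a\in\cA$, and let $p\in\cA$ be a projection. Then $pxp$ is orthogonal to $\cA'p$, the relative commutant of $p\cA p$. So conjugation by some unitary of $p\cA p$ with finite spectrum moves $pxp$ by at least its $2$-norm. The spectral projections $p_i$ of this unitary satisfy $\|\sum p_ixp_i\|_2^2\le\frac34\|pxp\|_2^2$. By iteration, every projection has finite partitions which make $\|\sum p_ixp_i\|_2$ arbitrarily small, for finitely many such $x$ at once.

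For fixed $r$ we prove the following by descending induction on $j$: we have $\Phi(w)=0$ if $a_1,\dots,a_j$ are mutually orthogonal projections and $a_{j+1},\dots,a_r$ lie in the complementary corner. The case $j=r$ was treated above, and $j=0$ is the claim.

To pass from $j$ to $j-1$ we may assume, by linearity and continuity, that $a_j$ is a projection. Let $(p_i)$ be a finite partition of it. Replace $a_j$ by $p_i$, and $a_l$ by $(1-p_i)a_l(1-p_i)$ for $l>j$. The resulting word is annihilated by $\Phi$. Expand it and sum over $i$. One term is $w$. Every other term has the form $w'yw''$, where
$$y=\sum_ip_ix_1p_i\cdots x_mp_i=\prod_{h=1}^m\Bigl(\sum_ip_ix_hp_i\Bigr),\qquad m\ge1,$$
and the $x_h$ are consecutive subwords of $b_ja_{j+1}\cdots b_{r-1}a_r$, starting at $b_j$.

For $a\in\cA$, the word $ax_h$ has fewer than $r$ letters from $\cA$, after a final $a_r$, if present, is moved to the front. So $\Phi(ax_h)=0$. This says that $x_h-E_\cA x_h$ is orthogonal to all $za$. For suitable partitions, $y$ is therefore arbitrarily close in $2$-norm to an element $y'\in\cA$. The word $w'y'w''$ has fewer than $r$ letters from $\cA$, so $\Phi$ annihilates it. Hence $\Phi(w)=0$.
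\end{proof}

\section{Some examples}

Consider the subfactors $\cA_1,\cB_1$ of Theorem \ref{thm:main}. Apply the theorem again inside $\cB_1\cong\cR$ to obtain $\cA_2,\cB_2$, and continue. This gives a sequence of II$_1$ subfactors of $\cR$ such that
$$\mu_{x_1+\dots+x_n}=\mu_{x_1}\boxplus\dots\boxplus\mu_{x_n}$$
for all $n$ and all selfadjoint $x_j\in\cA_j$. The products $x_1\cdots x_n$ have the free moments as well. Thus one fixed sequence of subfactors of $\cR$ realizes all free additive convolutions of compactly supported laws.

Consider next a sum $P$ of at most $d$ products of at most $d$ arbitrary elements of $\cA\cup\cB$, where $d\ge2$. Write $P$ as the product of a row, $d-2$ diagonal matrices and a column. The cyclic block matrix formed from these has size at most $d^2$ and is of the form $a+b$. The unnormalized trace of its $dn$-th power is $d\,\ff(P^n)$. So $P$ has the free moments if $\cA,\cB$ are $d^2$-spectrally free. Apply this to $(P-\zeta)^*(P-\zeta)$ for $\zeta\in\CC$. With $k=(d+1)^4$ in Theorem \ref{thm:main}, every such $P$ has the same norm, spectrum and Brown measure in $\cR$ as in $\cA*\cB$.

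Consider now a copy of $M_2$ in each of the two subfactors. A selfadjoint element of $M_2$ is an affine function of a projection. So each selfadjoint element of one copy is free from each selfadjoint element of the other. The copies are not free, because $M_2*M_2$ is not amenable. Thus diffuseness cannot be dropped from Theorem \ref{thm:pos}.

Finally, consider the span $V$ of all subwords of the reduced words in $g_1^m$ and $g_2^m$. It is hereditary, and $\dim V_n=O(3^{n/m})$. The conclusion of Theorem \ref{thm:thin} would make $\pi(g_1^m)$ and $\pi(g_2^m)$ free Haar unitaries in $\cR$, which is impossible. So that theorem does not extend to exponential growth, however small the rate.

\end{document}
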